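# Shared events and the cost of updated actual causality in fault trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caltais, Lopuhaä-Zwakenberg and Stoelinga compute the causes of a failure in a static, coherent fault tree under Halpern and Pearl's original definition. Their algorithm is polynomial when the tree has no "forbidden pairs" of gates. They ask for a better algorithm for the updated definition. We determine how fast such an algorithm can be in terms of the number $s$ of events that feed more than one gate. Up to polynomial factors, deciding whether a given set of events is a cause takes time $2^s$, and the base 2 is optimal under the Strong Exponential Time Hypothesis. Deciding whether a given event is part of a cause takes time $2^{O(2^s/\sqrt s)}$, and under the Exponential Time Hypothesis this is optimal up to the constant in the exponent. The gap comes from causes with several events, which do occur, contrary to a claim in their paper. We also list all causes of a fault tree with $n$ events in time $O(1.94^n)$, and show that there can be $\Omega(1.47^n)$ of them. All three lower bounds hold without forbidden pairs.

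## 1 Introduction

A polder floods if the power fails, because its sluice then stays open, or if both of its pumps stop. A pump stops if its motor breaks or the power fails. As a fault tree (FT), this reads

$$
\begin{aligned}
\mathsf{flood}&=\mathrm{OR}(\mathsf{power},\mathsf{both}),\\
\mathsf{both}&=\mathrm{AND}(\mathsf{pump}_1,\mathsf{pump}_2),\\
\mathsf{pump}_i&=\mathrm{OR}(\mathsf{power},\mathsf{motor}_i).
\end{aligned}\tag{1}
$$

Suppose that the power fails while both motors are intact. The outage is clearly a cause of the flood. The role of the pumps is less clear, because the event $\mathsf{power}$ is *shared*: it feeds more than one gate. This paper measures what sharing costs when causes have to be computed.

**Actual causality in FTs.** Halpern and Pearl's definition of a cause has an original, an updated and a modified version [9], written AC-o, AC-u and AC-m. Caltais et al. [2] apply all three to static, coherent FTs. Their algorithm for AC-o is exponential only in the number of *forbidden pairs*, which they find to be rare in practice. Such a pair consists of an AND-gate and an OR-gate that lie on one path and have a common input. For AC-u they enumerate all paths, in time $O(2^{|V|}|V|^2|E|^2)$, and they pose finding a faster method as an open problem.

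**Causes with several events.** Their treatment of AC-u rests on the claim that every cause in a FT consists of one event [2, Thm. 6]. This claim is incorrect. In (1) the two pumps form a cause together, and neither is a cause alone. This is Halpern's example of two vote scanners [8, Ex. 3.4], adapted to FTs. We must therefore distinguish between being a cause and being *part of* a cause.

**Contributions.** We study AC-u causes of the top event in FTs with AND- and OR-gates. The lower bounds in the first two rows below assume the Strong Exponential Time Hypothesis (SETH) and the Exponential Time Hypothesis (ETH), respectively.

First, we correct the classification of causes (Thm. 1). Second, we give algorithms with matching conditional lower bounds in the number $s$ of shared events. The main result is the second row: the optimal dependence on $s$ is doubly exponential, namely a constant power of the number of monotone Boolean functions of $s$ variables. Third, we list all causes with a base below 2, and give an unconditional limit on further progress. These last two bounds do not match.

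| Task | Algorithm | Lower bound |
|---|---|---|
| Is a given set a cause? | $2^s\,\mathrm{poly}$ (Thm. 5) | no $(2-\varepsilon)^s\,\mathrm{poly}$ under SETH (Thm. 2) |
| Is a given event part of a cause? | $2^{O(2^s/\sqrt s)}\,\mathrm{poly}$ (Thm. 6) | no $2^{o(2^s/\sqrt s)}\,\mathrm{poly}$ under ETH (Thm. 3) |
| List all causes, for $n$ events | $O(1.94^n)$ (Thm. 7) | $\Omega(1.47^n)$ causes (Thm. 4) |

The FTs in all three lower bounds have no forbidden pairs, so AC-o takes polynomial time on them. In particular, the AC-o algorithm of [2] has no counterpart for AC-u. Proofs are in the appendix.

## 2 Fault trees

**Definition 1.** A *FT* is a directed acyclic graph $(V,E)$ with a unique sink $\mathit{Root}$. Its vertices are called *events*. The sources are *basic events* (BEs), and every other event is an AND-gate or an OR-gate of its predecessors, which are its *inputs*.

**Shared events.** An event is *shared* if it is an input of at least two gates, and *private* otherwise. We write $S$ for the set of shared events, $s=|S|$ and $n=|V|$. We also put

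$$\beta(s)=\binom{s}{\lfloor s/2\rfloor}=\Theta(2^s/\sqrt s).$$

**Side inputs.** For a path $\pi=v_0,\dots,v_l$, let

$$D_\pi=\bigcup_{i>0,\ v_i\text{ an OR-gate}}\big(\mathrm{Inp}(v_i)\setminus\{v_{i-1}\}\big),$$

where $\mathrm{Inp}(v)$ is the set of inputs of $v$.

## 3 Actual causality

A *context* assigns 0 or 1 to every BE, and so determines an *actual value* for every event. Events with actual value 1 have *failed*. An *intervention* fixes the values of some events, after which the others are evaluated as usual. We assume that $\mathit{Root}$ has failed, since otherwise there is nothing to explain. A cause always takes its actual values, so we identify it with a set of events.

**Definition 2 (AC-u [9, 10]).** A set $C\subseteq V$ *satisfies AC2* if there are a set $W\subseteq V\setminus C$, values $w$ for $W$ and values $x'$ for $C$ such that:

- (a) $\mathit{Root}=0$ when $C$ is set to $x'$ and $W$ is set to $w$;
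- (b) $\mathit{Root}=1$ whenever $C$ is held at its actual values, any subset of $W$ is set as in $w$, and any subset of $V\setminus(C\cup W)$ is held at its actual values.

A *cause* is a minimal set that satisfies AC2. It is a *joint cause* if it has at least two events.

Write $[C,D]$ for the intervention that sets $C$ to 1 and $D\setminus C$ to 0. Let $\Phi[C,D]$ be the resulting value of $\mathit{Root}$.

**Definition 3.** A set $C$ of failed events is *pivotal* if some $D\subseteq V$ has $\Phi[\emptyset,D]=0$ and $\Phi[C,D]=1$.

In words, repairing $D$ prevents the top event, and forcing $C$ to fail brings it back. Supersets of pivotal sets are pivotal, and $\emptyset$ is not.

**Lemma 1.** The causes are exactly the minimal pivotal sets.

Events that have not failed stay 0 under all the interventions in Definition 3. We may therefore delete them, along with the events that then have no path to $\mathit{Root}$. This does not increase $n$, $|E|$ or $s$. **From now on, every event has failed.**

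## 4 AC-u in fault trees

**Theorem 1 (Classification of AC-u).**

1. If a path $\pi$ from an event of $C$ to $\mathit{Root}$ has $\Phi[C,D_\pi]=1$, then $C$ is pivotal. The causes are the minimal sets that have such a path.
2. A joint cause contains only gates. It can exist only if some OR-gate has an input that also reaches it along a longer path.

**Example 1.** In (1), the only path from $\mathsf{pump}_i$ has $D_\pi=\{\mathsf{power}\}$. Once the power is repaired, forcing one pump to stop gives no flood, but forcing both does. So $\{\mathsf{pump}_1,\mathsf{pump}_2\}$ is a joint cause.

For a single BE, Theorem 1 gives back condition 2c of [2, Thm. 6]. The error in the proof of that theorem is the step that replaces each member of a cause by a BE. This cuts the member off from the effects of the contingency, as Example 1 shows.

## 5 Computational complexity

We consider three problems. Each takes a FT and a context as input.

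**Problem 1.** Decide whether a given set $C$ is a cause.

**Problem 2.** Decide whether a given event $z$ belongs to some cause.

**Problem 3.** List all causes.

We use ETH and SETH in the following standard forms [12, 13]. ETH says that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. SETH says that for every $\eta>0$ there is a $q$ such that $q$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

**Theorem 2.** Assume SETH, and let $\varepsilon>0$. Then Problem 1 cannot be solved in time $(2-\varepsilon)^s n^{O(1)}$, even if $C$ is a single BE and there are no forbidden pairs.

This bound does not involve joint causes. The next one does.

**Theorem 3.** Assume ETH. Then Problem 2 cannot be solved in time $2^{o(\beta(s))}n^{O(1)}$, even if there are no forbidden pairs and no path has more than six edges.

The FTs in Theorem 3 have polynomially many paths, so the difficulty does not come from enumerating paths. It comes from minimality. In the proof, a set of private gates encodes a truth assignment. A contingency repairs half of roughly $s$ shared BEs, and thereby selects one of $\Theta(\beta(s))$ clauses to test. The assignment is a minimal pivotal set exactly if none of these tests finds a violated clause.

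**Theorem 4.** For every $m\ge1$ there is a FT with $5m+3$ events and no forbidden pairs that has at least $7^m$ causes. Hence Problem 3 requires time $\Omega(7^{n/5})$, where $7^{1/5}>1.47$.

## 6 Algorithms

### 6.1 Recognising a cause

The algorithm guesses the set $Q\subseteq S$ of shared events that remain failed, and then works locally.

For $C\subseteq V$, define the *local value* $\varphi_C(v,Q)$ as follows. It is 1 if $v\in C$ or $v$ is a BE. Otherwise it is obtained by applying the gate $v$ to the *readings* of its inputs. A private input $w$ reads $\varphi_C(w,Q)$, and a shared input reads 1 exactly if it lies in $Q$. Local values are monotone in both $C$ and $Q$. We say that $C$ *supports* $Q$ if $\varphi_C(y,Q)=1$ for all $y\in Q$.

An edge $(w,v)$ is *open for $(C,Q)$* if the following hold:

- if $w$ is shared, then $w\in Q$;
- if $v$ is an AND-gate, then all its other inputs read 1;
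- if $v$ is an OR-gate, then none of its other inputs lies in $Q$.

A path is open if all its edges are. Finally, $\mathrm{top}(v)$ is the first event of $S\cup\{\mathit{Root}\}$ on the way from $v$ to $\mathit{Root}$, possibly $v$ itself.

**Lemma 2.** The following are equivalent.

1. $C$ is pivotal.
2. $C$ supports a set $Q$ such that some path from an event of $C$ to $\mathit{Root}$ is open for $(C,Q)$.
3. Statement 2 holds with a path from some $c\in C$ whose edges after $\mathrm{top}(c)$ are open even for $(\emptyset,Q)$.

**Example 2.** Take (1) and $C=\{\mathsf{pump}_1\}$. The edge into $\mathsf{both}$ is open only if $\mathsf{power}\in Q$, and the next edge only if $\mathsf{power}\notin Q$. If we add $\mathsf{pump}_2$ to $C$, both edges are open for $Q=\emptyset$.

**Theorem 5.** Problem 1 can be solved in time $O(2^s|V||E|)$. All single-event causes can be found in the same time.

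### 6.2 Parts of causes

For Problem 2 we search over all sets $C$ by dynamic programming. Whether an open path exists is not a monotone function of $Q$, so we avoid storing this information. Statement 3 of Lemma 2 makes the upper part of a path independent of $C$. The dependence on $C$ that remains can be described by monotone functions of $Q$. By Hansel's theorem [11], there are at most $3^{\beta(s)}$ of these.

**Theorem 6.** Problem 2 can be solved in time $2^{O(\beta(s))}|V||E|$.

There are also at least $2^{\beta(s)}$ monotone functions of $s$ variables. So under ETH, Theorems 3 and 6 say that the optimal dependence on $s$ is a constant power of their number.

### 6.3 Listing all causes

**Theorem 7.** Problem 3 can be solved in time $O(1.94^n)$. The single-event causes alone can be listed in time $O(1.45^n)$.

By Theorem 4, joint causes can thus take exponentially longer to write down than all other causes take to find.

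## 7 Related work

The closest work is [2], from which we take the setting, the sets $D_\pi$ and the open problem. Halpern [8] showed that AC-u causes can have several conjuncts, and he traced this to variables that affect the members of the cause. Theorem 1.2 is in the same spirit. In general binary models, recognising a cause is NP-complete for AC-o [4] and $D_2^P$-complete for AC-u [1]. Tractable classes of models are studied in [5], and causes in Boolean circuits in [3]. The number of shared events has been used before to bound the cost of computing the unreliability of a FT [15].

Several of our tools are known from exact algorithms. Doubly exponential lower bounds under ETH exist for quantified formulas [14] and for some graph problems in NP. The idea of addressing many clauses by an antichain over few vertices is used by Foucaud et al. [7]. Grouping the clauses of a sparse formula is standard in SETH reductions. Our count of chordless paths uses the recursion of Moon and Moser [16]. Generating a set from whichever side is cheaper follows the enumeration of minimal separators by Fomin and Villanger [6].

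## 8 Conclusions

Forbidden pairs control the cost of AC-o in FTs, but not that of AC-u. For AC-u, the number of shared events gives matching bounds under SETH and ETH. Recognising a cause is singly exponential in this number, and recognising a part of a cause is doubly exponential. By Theorem 1.2, the doubly exponential cost is avoided if one only asks about BEs, or if no input reaches an OR-gate both directly and indirectly.

The optimal base for listing all causes remains open. It lies between 1.47 and 1.94.

## A Proofs

All inductions over events follow a topological order. In every FT that we construct, all BEs have failed.

### A.1 Proof of Lemma 1

We use the following form of monotonicity, which holds by induction because AND and OR are nondecreasing.

**(M)** Let $I$ and $J$ be interventions. Suppose that every event that $I$ sets to 1 has value 1 under $J$, and every event that $J$ sets to 0 has value 0 under $I$. Then no event has a larger value under $I$ than under $J$.

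In particular, values under $[C,D]$ increase with $C$ and decrease with $D$. If $C$ consists of failed events, they never exceed the actual values.

Let $C\subseteq V$, and let $C_1$ be the set of its failed events. It suffices to show that $C$ satisfies AC2 if and only if $C_1$ is pivotal.

Suppose that $C$ satisfies AC2. Let $W_0$ be the part of $W$ that $w$ sets to 0, and put $D=W_0\cup C$. The intervention in (a) sets only events of $D$ to 0, so $\Phi[\emptyset,D]=0$ by (M). The intervention $[C_1,D]$ is one of those in (b), so $\Phi[C_1,D]=1$.

Conversely, let $D$ show that $C_1$ is pivotal. Take $W=D\setminus C$, and let $w$ and $x'$ be zero. Then (a) holds because $\Phi[\emptyset,C\cup D]\le\Phi[\emptyset,D]=0$. An intervention $J$ in (b) sets $C_1$ to 1. Any event that it sets to 0 lies in $D\setminus C$ or has not failed, and so has value 0 under $[C_1,D]$. By (M), $\mathit{Root}=1$ under $J$. ∎

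### A.2 Proof of Theorem 1

**Lemma 3.** Let $C$ be a cause. There is a set $P\supseteq C\cup\{\mathit{Root}\}$ such that:

- **(P1)** every event of $P\setminus C$ is a BE, an AND-gate with all its inputs in $P$, or an OR-gate with an input in $P$;
- **(P2)** every $c\in C$ has a path $\pi$ to $\mathit{Root}$ that lies in $P$, meets $C$ only in $c$, and has $D_\pi\cap P=\emptyset$.

The paths in (P2) can be chosen *chordless*: no edge joins two non-consecutive events of the path.

*Proof.* Let $D$ show that $C$ is pivotal. Consider the sets that contain $\mathit{Root}$, avoid $D\setminus C$ and satisfy (P1). The events with value 1 under $[C,D]$ form one such set. Let $P$ be a minimal one.

By induction, all events of $P$ have value 1 under $[C\cap P,D]$. So $C\cap P$ is pivotal, and therefore $C\subseteq P$.

Let $v\in P$ with $v\ne\mathit{Root}$. Removing $v$ from $P$ violates (P1). So $v$ is an input of some gate in $P\setminus C$ that is either an AND-gate or an OR-gate with no other input in $P$. Starting at $c$ and repeating this step gives a path as in (P2).

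Take a shortest such path, and suppose that $(v_i,v_j)$ is a chord. Since $v_i\in P$ and $D_\pi\cap P=\emptyset$, the gate $v_j$ is an AND-gate. Using the chord then gives a shorter path without enlarging $D_\pi$, a contradiction. ∎

*Proof of Theorem 1.1.* Let $\pi$ start at $v_0\in C$ and have $\Phi[C,D_\pi]=1$. Put $D=D_\pi\cup\{v_0\}$. Under $[\emptyset,D]$ every event of $\pi$ has value 0, by induction along the path. Also $\Phi[C,D]=\Phi[C,D_\pi]=1$. So $C$ is pivotal.

Conversely, let $C$ be a cause, and take $P$ and $\pi$ from Lemma 3. By (P1), and since $D_\pi\cap P=\emptyset$, all of $P$ has value 1 under $[C,D_\pi]$. So every minimal pivotal set has a path of the required kind, and the two families have the same minimal sets.

*Proof of Theorem 1.2.* Let $C$ be a joint cause, let $c\in C$, and let $\pi$ be its path from Lemma 3. Then

$$\Phi[\emptyset,D_\pi]=0,\tag{2}$$

because otherwise $\{c\}$ would be pivotal by part 1. By (2) and minimality, $\Phi[C\setminus\{c\},D_\pi]=0$. Since forcing $c$ changes the outcome, $c$ has value 0 under $[C\setminus\{c\},D_\pi]$.

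But $c$ has failed and $c\notin D_\pi$. So $c$ is a gate, and some $d\in D_\pi$ has a path to $c$. This $d$ is an input of an OR-gate on $\pi$, and it also reaches that gate through $c$. ∎

### A.3 Proof of Theorem 2

Suppose that Problem 1 can be solved on the stated instances in time $2^{(1-\eta)s}n^{O(1)}$, where $0<\eta<1$. Put $\delta=\eta/4$ and fix $q$. The sparsification lemma [13] turns a $q$-CNF with $N$ variables, in time $2^{\delta N}N^{O(1)}$, into a disjunction of at most $2^{\delta N}$ $q$-CNFs. Each has at most $\kappa N$ clauses, where $\kappa$ depends only on $q$ and $\delta$.

Take one of these formulas. Split its clauses into $m\le\delta N+1$ groups of at most $\lceil\kappa/\delta\rceil$ clauses. We may assume that each group is satisfiable. The FT has a BE $g_0$ and a BE for each variable that occurs. For every group $j$, and every assignment $\alpha$ to its variables that satisfies it, add the gates

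$$
\begin{aligned}
o_{j,\alpha}&=\mathrm{OR}\big(\{g_{j-1}\}\cup\{x:\alpha(x)=0\}\big),\\
x_{j,\alpha}&=\mathrm{OR}(x)\quad\text{for each $x$ with }\alpha(x)=1,\\
a_{j,\alpha}&=\mathrm{AND}\big(\{o_{j,\alpha}\}\cup\{x_{j,\alpha}:\alpha(x)=1\}\big).
\end{aligned}
$$

Let $g_j$ be the OR of all gates $a_{j,\alpha}$, and let $\mathit{Root}=g_m$. There are $O(N)$ events, and $s\le N+m$. AND-gates have only private inputs, so there are no forbidden pairs.

A path $\pi$ from $g_0$ selects one assignment $\alpha_j$ for each group. The set $D_\pi$ consists of the unselected gates $a_{j,\alpha}$ and the variables that some $\alpha_j$ sets to 0. Hence $\Phi[\{g_0\},D_\pi]=1$ exactly if no variable is set to 0 by one $\alpha_j$ and to 1 by another. By Theorem 1, $\{g_0\}$ is a cause if and only if the formula is satisfiable.

This solves $q$-SAT in time $2^{\delta N+(1-\eta)(1+\delta)N}N^{O(1)}\le2^{(1-\eta/2)N}N^{O(1)}$ for every $q$, contradicting SETH. ∎

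### A.4 Proof of Theorem 3

Start from a 3-CNF. Replace each literal $\neg x$ by a new variable $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. This gives an equisatisfiable formula $\psi$ of linear size in which every clause is all positive or all negative.

Let $K_1,\dots,K_m$ be the nonempty variable sets of its clauses. Clause $j$ is false exactly if all of $K_j$ takes one particular value $\tau_j\in\{0,1\}$. Add a variable $x_0$ that occurs in no clause, and let $K_0$ be the set of all variables.

**Construction.** Let $t$ be least with $\beta(t)\ge m+1$. Choose distinct sets $Y_0,\dots,Y_m$ of size $\lceil t/2\rceil$ from a pool of $t$ BEs, and discard any BE of the pool that is unused. Add three more BEs $e,e_0,e_1$. For all variables $x$, all $b\in\{0,1\}$ and all $j\ge0$ with $x\in K_j$, add the gates

$$
\begin{aligned}
f_b&=\mathrm{OR}(e_b), & c_{x,b}&=\mathrm{OR}(e), & u_{x,b}&=\mathrm{AND}(c_{x,b},f_b),\\
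d_{x,j}&=\mathrm{OR}(Y_j), & h_x&=\mathrm{AND}(d_{x,j}:x\in K_j), & p_x&=\mathrm{OR}(u_{x,0},u_{x,1},h_x).
\end{aligned}
$$

Let $g$ be the AND of all $p_x$. Define

$$B_0=\{e\}\cup Y_0,\qquad B_j=\{e,e_{1-\tau_j}\}\cup Y_j\ \ (1\le j\le m),\qquad B_*=\{e_0,e_1\}.$$

For $j\in\{0,\dots,m,*\}$, let $r_j=\mathrm{OR}(\{g\}\cup B_j)$. Finally, $\mathit{Root}$ is the OR of all $r_j$. The event in question is $z=c_{x_0,0}$.

No AND-gate has an input in common with an OR-gate, and no path has more than six edges. Only $e,e_0,e_1,f_0,f_1,g$ and the BEs of the pool can be shared, so $s\le t+6$. Since $\beta(i+1)\le2\beta(i)$ and $\beta(t-1)\le m$, we get $\beta(s)\le2^7m$.

Call the gates $c_{x,b}$ the *choice gates*.

**Step 1: every other gate is a cause on its own.** This is clear for $\mathit{Root}$ and the $r_j$. For any remaining gate $v$, take a path $\pi$ from $v$ through $r_*$.

The set $D_\pi$ consists of $e_0$, $e_1$, the gates $r_0,\dots,r_m$, and possibly two inputs of the one gate $p_x$ on $\pi$. So under $[\{v\},D_\pi]$, all choice gates and all $d_{x',j}$ keep the value 1. Every $p_{x'}$ off the path has value 1 through $h_{x'}$. Hence the value 1 propagates from $v$ along $\pi$, and Theorem 1.1 applies.

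Joint causes contain no BEs, by Theorem 1.2. So every cause that contains $z$ consists of choice gates.

**Step 2: the causes among the choice gates.** Let $C$ be a set of choice gates. Say that $C$ *passes test $0$* if it contains $c_{x,0}$ or $c_{x,1}$ for every $x$. For $j\ge1$, say that $C$ *passes test $j$* if it contains $c_{x,\tau_j}$ for every $x\in K_j$. The empty set passes no test.

Consider the intervention $[C,B_j]$ with $0\le j\le m$.

- The gate $d_{x,i}$ is 0 exactly if $Y_i\subseteq Y_j$, that is, if $i=j$. So $h_x=0$ exactly for $x\in K_j$.
- A choice gate is 1 exactly if it lies in $C$.
- If $j=0$, both gates $f_b$ are 1. If $j\ge1$, only $f_{\tau_j}$ is 1.

It follows that

$$g=1\text{ under }[C,B_j]\iff C\text{ passes test }j.\tag{3}$$

If $C$ passes test $j$, then by (3) the set $D=B_j\cup\{r_i:i\ne j\}$ shows that $C$ is pivotal.

Conversely, let $C$ be a cause. By Theorem 1.1, some path $\pi=c_{x,b},u_{x,b},p_x,g,r_j,\mathit{Root}$ has $\Phi[C,D_\pi]=1$. The set $D_\pi$ contains $B_j$ and all other $r_i$, so $g=1$ under $[C,D_\pi]$. If $j=*$, then $f_b=0$, which forces $u_{x,b}=p_x=g=0$. So $j\ne*$. By monotonicity $g=1$ under $[C,B_j]$, and by (3) the set $C$ passes test $j$.

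Thus the causes among the choice gates are the minimal sets that pass some test.

**Step 3: conclusion.** The gate $z$ matters only for test 0. So a cause that contains $z$ has exactly one choice gate per variable, and is a truth assignment with $x_0=0$.

If such an assignment passes a test $j\ge1$, it still does so without $z$, and it is not minimal. If it passes no such test, then no proper subset passes any test, and it is a cause. Passing test $j\ge1$ means violating clause $j$. Hence $z$ is part of a cause if and only if $\psi$ is satisfiable.

The FT has polynomial size and $\beta(s)=O(m)$. An algorithm with running time $2^{o(\beta(s))}n^{O(1)}$ would therefore decide $\psi$ in time $2^{o(m)}$, contradicting ETH. ∎

### A.5 Proof of Theorem 4

Take one BE $e$. For $i=1,\dots,m$, add a *group* of five gates:

$$a_i=\mathrm{OR}(e),\quad b_i=\mathrm{OR}(e),\quad c_i=\mathrm{OR}(a_i,b_i),\quad d_i=\mathrm{AND}(a_i,b_i),\quad d_i'=\mathrm{OR}(d_i).$$

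Let $g$ be the AND of all $c_i$ and $d'_i$, and let $\mathit{Root}=\mathrm{OR}(e,g)$. The only AND- and OR-gates with a common input are $d_i$ and $c_i$. They lie on no common path, so there are no forbidden pairs.

Every path from a group to $\mathit{Root}$ has $e\in D_\pi$, and $\Phi[\emptyset,\{e\}]=0$. So the causes contained in the union of the groups are the minimal sets $C$ there with $\Phi[C,\{e\}]=1$.

This condition requires $c_i=d'_i=1$ in each group separately. There are seven minimal ways to achieve that in a group: the pair $\{a_i,b_i\}$, and the six pairs with one element from $\{a_i,b_i,c_i\}$ and one from $\{d_i,d'_i\}$. This gives $7^m$ causes. ∎

### A.6 Proof of Lemma 2 and Theorem 5

Order $S\cup\{\mathit{Root}\}$ topologically as $y_1,\dots,y_{s+1}$. The events $v$ with $\mathrm{top}(v)=y_j$ form a tree, which we call *block $j$*. An input of a gate in block $j$ is either a private event of that block or one of $y_1,\dots,y_{j-1}$. So for $v$ in block $j$, the value $\varphi_C(v,Q)$ depends only on the part of $C$ in block $j$ and on $Q\cap\{y_1,\dots,y_{j-1}\}$.

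*Proof of Lemma 2.* The implication $3\Rightarrow2$ is trivial.

$2\Rightarrow1$. Let $\pi$ be the open path. By induction along $\pi$, all its events have local value 1. Openness gives $D_\pi\cap Q=\emptyset$, so no shared event of $\pi$ lies in $D_\pi$. A private event of $D_\pi$ feeds only one gate, which is an OR-gate of $\pi$, and it is not that gate's predecessor on $\pi$. So $\pi$ avoids $D_\pi$ altogether.

We show by induction that every $v\notin D_\pi$ with $\varphi_C(v,Q)=1$ has value 1 under $[C,D_\pi]$.

- If $v\in C$ or $v$ is a BE, this is clear.
- If $v$ is an OR-gate on $\pi$ and $v\notin C$, its predecessor on $\pi$ has value 1.
- Otherwise, no private input of $v$ lies in $D_\pi$. Its inputs in $Q$ also avoid $D_\pi$, and they have local value 1 because $C$ supports $Q$. So every input that reads 1 has value 1, and hence so does $v$.

Taking $v=\mathit{Root}$ gives $\Phi[C,D_\pi]=1$. By Theorem 1.1, $C$ is pivotal.

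$1\Rightarrow3$. Take a cause $C'\subseteq C$ and its set $P$ from Lemma 3, and put $Q=P\cap S$. By (P1), $\varphi_{C'}(v,Q)=1$ for all $v\in P$. So $C'$ supports $Q$, and all the paths in (P2) are open for $(C',Q)$.

Choose $c\in C'$ in the last block that meets $C'$. The edges of its path after $\mathrm{top}(c)$ end in later blocks, where $\varphi_{C'}=\varphi_\emptyset$. They are therefore open for $(\emptyset,Q)$. Support and openness are preserved when $C'$ is enlarged to $C$. ∎

*Proof of Theorem 5.* For a fixed $Q$, we can compute the local values, check support, mark the open edges and search for a path in time $O(|E|)$. By Lemma 2, pivotality can thus be tested in time $O(2^s|E|)$. A set $C$ is a cause if and only if it is pivotal and no $C\setminus\{c\}$ with $c\in C$ is. This takes $|C|+1$ tests, and finding all single-event causes takes $n$ tests. ∎

### A.7 Proof of Theorem 6

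The event $z$ is part of a cause if and only if there is a pivotal set $C\ni z$ such that $C'=C\setminus\{z\}$ is not pivotal. Indeed, every minimal pivotal subset of such a $C$ contains $z$. We search for such a set.

**A local test for pivotality.** For an event $v$, consider the gates after $v$ on the unique path from $v$ to $\mathrm{top}(v)$. Define two predicates.

- $A_C(v,Q)$ holds if, at each AND-gate among them, all inputs off the path read 1.
- $G(v,Q)$ holds if no OR-gate among them has an input in $Q$, and some path from $\mathrm{top}(v)$ to $\mathit{Root}$ is open for $(\emptyset,Q)$.

The function $A_C(v,\cdot)$ is monotone in $Q$. The predicate $G$ does not depend on $C$, and we tabulate it in time $O(2^s|E|)$.

Call $v$ *live for $C$* if $A_C(v,Q)$ and $G(v,Q)$ both hold for some $Q$ that $C$ supports. By statement 3 of Lemma 2, a set is pivotal if and only if one of its events is live for it.

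**Enumeration.** We try all possibilities for

- an event $c\in C$ that is to be live for $C$, and
- the monotone functions $\varphi_C(y_j,\cdot)$ and $\varphi_{C'}(y_j,\cdot)$ for $j=1,\dots,s$.

The two functions for $y_j$ depend on only $j-1$ variables, so each has at most $3^{\beta(j-1)}$ possibilities [11]. These can be generated recursively, since a monotone function is a pair $f_0\le f_1$ of monotone functions with one variable fewer. As $\beta(i+1)\ge\frac32\beta(i)$ for $i\ge1$, we have $\sum_{j\le s}\beta(j-1)=O(\beta(s))$. So there are $2^{O(\beta(s))}|V|$ cases. Each case fixes which sets $Q$ are supported by $C$ and which by $C'$.

**Dynamic programming.** Split every gate with more than two inputs into a binary tree of gates of the same type. The new gates are not allowed in $C$. This leaves $\varphi$ and $A$ unchanged at the old events, and we keep the table $G$ of the original FT.

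A *label* of an event $v$ consists of a bit that says whether $v\in C$, together with the four monotone functions

$$\varphi_C(v,\cdot),\qquad\varphi_{C'}(v,\cdot),\qquad A_C(v,\cdot),\qquad A_{C'}(v,\cdot).$$

There are $2^{O(\beta(s))}$ labels. We impose the following constraints, where the first three apply to both $C$ and $C'$.

1. The function $\varphi$ at $v$ is obtained from the bit of $v$ and the readings of its inputs, as in its definition.
2. For a private input $w$ of $v$, the function $A$ at $w$ equals $A$ at $v$. If $v$ is an AND-gate with a second input, it is conjoined with the reading of that input.
3. At each $y_j$ the function $A$ is constantly 1, and for $j\le s$ the function $\varphi$ is the enumerated one.
4. Both $z$ and $c$ lie in $C$, the event $c$ is live for $C$, and no event of $C'$ is live for $C'$.

Given the bits, constraints 1–3 determine all the functions: $\varphi$ from the leaves of each block upwards, and $A$ from its top downwards. So a valid labelling exists in some case if and only if the required set $C$ exists.

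Within a case, the liveness of an event can be read off from its own label and $G$. Every constraint therefore involves only one event and at most two private inputs, and it can be checked in time $2^{O(s)}$. In each block we compute, bottom-up, the labels of each event that extend to a valid labelling of its subtree. This takes time $2^{O(\beta(s))}|E|$ per case, and $2^{O(\beta(s))}|V||E|$ in total. ∎

### A.8 Proof of Theorem 7

Here $O^*$ hides factors polynomial in $n$.

**Chordless paths.** For $U\subseteq V$, the chordless paths to $\mathit{Root}$ that lie in $U$, except possibly for their first event, can be generated in time $O^*(3^{|U|/3})$. To see this, build a path backwards from $\mathit{Root}$. If the current event has $d$ inputs in $U$ that are still available, select one and make all $d$ unavailable. None of them can be used further down without creating a chord. Since $d\le3^{d/3}$, this search has at most $3^{|U|/3}$ leaves. At each of its nodes, the first event of the path can be added in at most $n$ ways.

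Take $U=V$. By Lemma 3 and Theorem 1.1, we find the set $V_1$ of single-event causes in time $O^*(3^{n/3})$, which is $O(1.45^n)$. Let $n_1=|V_1|$. All joint causes lie in $V\setminus V_1$.

**Few contingencies suffice.** Now take $U=V_1$. Let $\mathcal D$ consist of those sets $D_\pi$, for the generated paths $\pi$, that have $\Phi[\emptyset,D_\pi]=0$. Then $|\mathcal D|=O^*(3^{n_1/3})$. We claim that every joint cause $C$ has $\Phi[C,D]=1$ for some $D\in\mathcal D$.

Take a chordless path $v_0,\dots,v_l$ for $C$ from Lemma 3. Let $D_i$ be the set of side inputs of its subpath $v_i,\dots,v_l$. We have $\Phi[\emptyset,D_l]=1$, and $\Phi[\emptyset,D_0]=0$ by (2). Let $i$ be the largest index with $\Phi[\emptyset,D_i]=0$. For $j>i$ we have $\Phi[\{v_j\},D_j]\ge\Phi[\emptyset,D_j]=1$, so $v_j\in V_1$. Hence $D_i\in\mathcal D$. Moreover $\Phi[C,D_i]\ge\Phi[C,D_0]=1$, which proves the claim.

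Consequently, a subset $C$ of $V\setminus V_1$ is pivotal exactly if $\Phi[C,D]=1$ for some $D\in\mathcal D$. We can thus test whether it is a cause in time $O^*(3^{n_1/3})$. Furthermore, every joint cause is a minimal set with $\Phi[C,D]=1$ for some $D\in\mathcal D$.

**Candidates for one contingency.** Fix $D\in\mathcal D$. We generate, in time $O^*(2^{5n/6})$, a family that includes every minimal set $C$ with $\Phi[C,D]=1$.

Consider such a $C$ and the values under $[C,D]$. Call an event *free* if it lies outside $D$ and is either a BE or a gate that evaluates to 1 on its inputs. An event has value 1 exactly if it is free or in $C$. No event of $C$ is free, since it could otherwise be dropped from $C$. We run two searches, one of which finds $C$.

*At least $n/6$ events are free.* Go through the events in topological order. Earlier decisions determine whether the current event is free. If it is not, branch on whether it belongs to $C$. Abandon any branch with more than $5n/6$ decisions. This search has at most $2^{5n/6}$ leaves.

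*Fewer than $n/6$ events are free.* Build a set $P$ downwards from $\mathit{Root}$. At each free AND-gate in $P$, add all its inputs. At each free OR-gate in $P$, add one input with value 1. By induction, all of $P$ has value 1 under $[C\cap P,D]$, so $C\subseteq P$ by minimality.

The set $P$ is determined by its free AND-gates and by the inputs selected at its free OR-gates. These two sets have total size below $n/6$. With $H$ the binary entropy function, the number of such pairs of sets is at most

$$\sum_{j\le n/6}\binom{2n}{j}\le2^{2nH(1/12)}\le2^{5n/6}.$$

The intervention $[P,D]$ gives all events the same values as $[C,D]$. So we recover $C$ from $P$ as the set of its events that are not free.

**Running time.** If $n_1\ge n/9$, we test all subsets of $V\setminus V_1$. This takes time

$$O^*(2^{n-n_1}3^{n_1/3})\le O^*(2^{8n/9}3^{n/27})\le O^*(2^{0.948n}).$$

Otherwise we generate the candidates for every $D\in\mathcal D$, test those that avoid $V_1$, and remove duplicates. This takes time

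$$O^*(2^{5n/6}3^{2n_1/3})\le O^*(2^{5n/6}3^{2n/27})\le O^*(2^{0.951n}).$$

Both bounds are $O(1.94^n)$. ∎
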